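# The Value of State-Aware Uplink-Downlink Scheduling: A Sharp Bound for Vector Plants with a Fixed Controller Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the wireless networked control system of Dutta and Singh, in which an energy harvesting sensor schedules the uplink and downlink of a half-duplex controller. Packet drops are i.i.d., the battery is finite, the controller gain is fixed, and each control packet is used once. We ask how much the scheduler can gain from observing the state of a vector plant. We compare the smallest root-mean-square growth rates of the response to the initial state under state-blind and state-aware scheduling. These rates determine, up to the boundary case, whether the discounted cost can be bounded by a quadratic function of the initial state. They coincide for scalar plants and for one-step deadbeat gains. We show that the supremum of their ratio, over all dimensions, plants and gains, is exactly a number $\Gamma$ that depends only on the network. Its logarithm is the Rényi capacity of order $1/3$ of the control delivery times. We have $1<\Gamma\le(1+\sqrt5)/2$, and the golden ratio is attained when no packets are dropped and energy arrives in every slot. The supremum is approached by multi-input plants whose gain is two-step deadbeat and optimal for an ideal network. Some of these plants are stabilized by a state-aware scheduler, but by no scheduler that uses the state only through thresholds on its norm.

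**Keywords:** Wireless networked control system, half-duplex scheduling, energy harvesting, stabilizability radius, Rényi capacity.

## I. Introduction

### A. Literature Review

A half-duplex controller cannot receive a measurement and send a command in the same slot, so a scheduler must choose between the two. Dutta and Singh [1] place the scheduler at the sensor because the sensor sees the plant state. They treat a scalar plant with a one-step deadbeat gain, derive a rule that compares the magnitude of the state with a threshold, and propose vector plants as future work. We determine how far the advantage of seeing the state can extend in that setting. Three lines of work are relevant.

*Policies for half-duplex controllers:* Imer and Başar [2] study the choice between measuring and controlling over perfect channels. Huang et al. [3] allow packet drops and vector plants, fix the gain, and schedule according to packet ages. For one-step deadbeat gains they obtain the same stabilizability condition as for a full-duplex controller. They also treat multi-step deadbeat gains, using a command buffer at the actuator that is absent from [1] and from our model. Their schedulers do not use the value of the state.

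*Policies for switched systems:* A switching signal that depends on the state can outperform every fixed signal [4]. Jungers and Mason [5] formalize the best state-dependent growth rate as the stabilizability radius. Dettmann, Jungers and Mason [6] bound it from below by a covering argument. The result closest to ours is due to Dettmann and Zhang [7, Theorem 2.6]: for $m$ matrices, the stabilizability radius is at least the lower spectral radius divided by $m$. These works assume that any mode can be selected at any time. Our scheduler only influences the mode, through lossy channels and a random energy supply.

*Information carried by timing:* The timing of packets conveys information [8], which an event-triggered controller can be designed to decode [9]. Moment stabilization over noisy channels is governed by error exponents [10], and Gallager's function [11] bounds the moments of estimation errors [12]. In our problem no decoder may be designed, since the controller is a given linear gain. We show that the plant itself can act as one.

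### B. Contributions

Let $\rho_{\rm aw}$ and $\rho_{\rm bl}$ be the best growth rates under state-aware and state-blind scheduling, for a fixed plant and gain. Our contributions are as follows.

1) We show that these rates decide stabilizability of the noisy loop, in the sense of Definition 2 and apart from the boundary case. Policies that use the state only through thresholds on its norm face the same limit as state-blind ones (Proposition 1).

2) We prove that $\rho_{\rm bl}\le\Gamma\rho_{\rm aw}$ for every plant and gain (Theorem 1). For a lossless network that never lacks energy, this is the counting bound of [7] restricted to feasible schedules. For other networks the key step is a change of measure that the scheduler can carry out by discarding packets and energy.

3) We prove that $\Gamma$ cannot be lowered, for any drop probability below one, any finite battery, and any bounded i.i.d. harvest that is not identically zero (Theorem 2). The examples have two-step deadbeat gains, whereas one-step deadbeat gains give $\rho_{\rm bl}=\rho_{\rm aw}$ (Proposition 2). The examples have several inputs, and their dimension depends on how closely $\Gamma$ is approached.

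*Notation:* $|x|$ is the Euclidean norm and $\|M\|$ the operator norm. For a binary word $s$, $|s|$ is its length, and $0^n$ is the word of $n$ zeros. We write $\varphi=(1+\sqrt5)/2$.

## II. Problem Formulation

### A. System Model

The plant evolves as
$$x(t+1)=Ax(t)+Gv(t)+w(t),\qquad x(t)\in\mathbb R^d,$$
where the $w(t)$ are i.i.d. zero-mean Gaussian vectors.

*Channel and battery model:* In each slot the scheduler idles, activates the uplink, or activates the downlink. Each transmission is dropped with probability $p\in[0,1)$. The battery level is $b(t)\in\{0,\dots,B\}$, where $B\ge1$. An uplink attempt requires $b(t)\ge1$, and
$$b(t+1)=\min\{b(t)-\mathbb 1(\text{uplink attempted at }t)+\ell(t),\,B\}.$$
The harvests $\ell(t)\in\{0,\dots,L\}$ have law $(p_\ell)$, with $p_0<1$. The initial state, noises, drops and harvests are all independent. We call $(p,B,(p_\ell))$ the *network*.

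*Controller operation:* A successful uplink sets $\hat x(t+1)=Ax(t)$ and $y(t+1)=1$. Otherwise $\hat x(t+1)=A\hat x(t)$. The downlink requires $y(t)=1$ and consumes no energy. A successful downlink, called a *delivery*, sets $y(t+1)=0$. In all other cases $y$ is unchanged. Let $\sigma(t)$ indicate a delivery in slot $t$. The input is
$$v(t)=\sigma(t)K\hat x(t).$$
We call $(A,G,K)$ the *loop*. The model of [1] is the case $d=1$, $G=1$, $K=-A$. We work with these equations directly and do not use the Markov decision process of [1].

We take $y(0)=b(0)=0$. A scheduler with larger $y$ or $b$ can imitate one with smaller values by keeping a private copy of them. In particular, at any time it can begin a policy afresh from the private values $(0,0)$. We call this a *restart*.

**Definition 1 (Policies).** The *network history* consists of the past decisions, acknowledgments and harvests. Every policy may use this history and private randomness.

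- A *state-blind* policy uses nothing else.
- A *state-aware* policy may also use $x(0),\dots,x(t)$ in slot $t$.
- A *norm-threshold* policy uses these states only through finitely many tests $|x(t')|\ge x^\star$ in each slot, where $t'\le t$ and the thresholds depend on the network history.

Age-based policies are state-blind, and state-blind policies are norm-threshold policies. In [1] only the downlink decision is required to have threshold form, while a norm-threshold policy makes all its decisions in this way.

### B. Cost Function

For $\beta\in(0,1)$, the cost of a policy is
$$J^{(\beta)}(x)=\mathbb E\Big[\sum_{t\ge0}\beta^t|x(t)|^2\ \Big|\ x(0)=x\Big].$$

**Definition 2 (Stabilization).** A policy *$\beta$-stabilizes* the loop if there is a constant $C$ such that $J^{(\beta)}(x)\le C(1+|x|^2)$ for all $x$.

This is a uniform version of the finite-cost assumption in [1].

The gain in [1] is one-step deadbeat. It is also optimal for an *ideal network*, in which the state is available and the input is applied in every slot. Our examples keep the second property and relax the first by one step.

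**Definition 3 (Two-step loop).** A loop is a *two-step loop* if $(A+GK)^2=0$ and the feedback $v(t)=Kx(t)$ minimizes the cost over an ideal network.

## III. Switched-System Formulation

We first reduce stabilization to a question about matrix products. We then define $\Gamma$, and finally describe the plants used to approach it.

### A. Growth Rates

Let $M_0=A$ and $M_1=A+GK$. For a word $s=s_0\cdots s_{n-1}$, put $M_s=M_{s_{n-1}}\cdots M_{s_0}$. The *delivery pattern* is $\sigma^n=\sigma(0)\cdots\sigma(n-1)$. Every $1$ in it is immediately preceded by a $0$, and we call words with this property *feasible*.

Let $\mathcal P_n$ be the set of laws of $\sigma^n$ under state-blind policies. It is the convex hull of the finite set $\mathcal D_n$ of laws produced by deterministic state-blind policies. Define
$$\alpha_n=\sup_{|x|=1}\ \min_{P\in\mathcal P_n}\sum_sP(s)|M_sx|^2,\qquad \theta_n=\min_{P\in\mathcal P_n}\sum_sP(s)\|M_s\|^2 .$$
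Restarting shows that both sequences are submultiplicative. By Fekete's lemma, the limits
$$\rho_{\rm aw}=\lim_n\alpha_n^{1/(2n)},\qquad \rho_{\rm bl}=\lim_n\theta_n^{1/(2n)}$$
exist and equal the corresponding infima. Clearly $\rho_{\rm aw}\le\rho_{\rm bl}$.

**Proposition 1.** For every loop and network, the following hold.

a) If $\beta\rho_{\rm aw}^2<1$, some state-aware policy $\beta$-stabilizes the loop. If $\beta\rho_{\rm aw}^2>1$, none does.

b) If $\beta\rho_{\rm bl}^2<1$, some state-blind policy $\beta$-stabilizes the loop. If $\beta\rho_{\rm bl}^2>1$, no norm-threshold policy does.

*Proof.* No input is applied between the sampling of a packet and its delivery. At a delivery, $x-\hat x$ is therefore a linear function of the noise since the sampling time. It follows that under any policy,
$$|x(t)-M_{\sigma^t}x(0)|\le C_n\sum_{i<n}|w(i)|,\qquad t\le n, \tag{1}$$
where $C_n$ depends only on $n$ and the loop. The same bound holds after a restart.

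For sufficiency in a), choose $n$ with $\beta^n\alpha_n<1$. At each time $jn$, restart with a policy that attains the minimum in the definition of $\alpha_n$ for the observed vector $x(jn)$. By (1), $X_j=(\mathbb E|x(jn)|^2)^{1/2}$ satisfies $X_{j+1}\le\alpha_n^{1/2}X_j+C$. Hence
$$X_j\le C'(1+j)\max\{1,\alpha_n\}^{j/2}(1+|x(0)|).$$
Intermediate times are controlled by (1). Since $\beta^n\max\{1,\alpha_n\}<1$, the policy is stabilizing. Sufficiency in b) follows in the same way, using a policy that attains $\theta_n$.

For necessity in a), start a stabilizing policy at $Rx$, where $|x|=1$. With the initial state fixed, the noise can be regarded as private randomness, so the law of $\sigma^n$ lies in $\mathcal P_n$. By (1),
$$R\Big(\min_{P\in\mathcal P_n}\sum_sP(s)|M_sx|^2\Big)^{1/2}\le\big(C\beta^{-n}(1+R^2)\big)^{1/2}+C_n'.$$
Letting $R\to\infty$ gives $\alpha_n\le C\beta^{-n}$ for every $n$. Thus $\beta\rho_{\rm aw}^2\le1$.

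For necessity in b), take a stabilizing norm-threshold policy. Answering "yes" to all its tests defines a state-blind policy, whose pattern we denote by $\sigma^n$. Run both policies with the same randomness, starting the first at $Rx$. Choose $x$ so that $M_sx\ne0$ whenever $M_s\ne0$, which holds for almost every $x$.

On the event $M_{\sigma^n}\ne0$, (1) and induction on time show that for large $R$ all tests before time $n$ are answered "yes". On this event, $x(n)/R\to M_{\sigma^n}x$. Fatou's lemma gives
$$\mathbb E|M_{\sigma^n}x|^2\le C\beta^{-n}|x|^2 .$$
By continuity this holds for all $x$. Summing over an orthonormal basis gives $\theta_n\le dC\beta^{-n}$, so $\beta\rho_{\rm bl}^2\le1$. ∎

Each of the two restrictions made in [1] forces the rates to agree.

**Proposition 2.** If $d=1$ or $A+GK=0$, then $\rho_{\rm aw}=\rho_{\rm bl}$.

*Proof.* If $d=1$, then $|M_sx|=\|M_s\||x|$. If $M_1=0$, then $\alpha_n$ and $\theta_n$ both equal $\|A^n\|^2\min_PP(0^n)$. ∎

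### B. Capacity of the Delivery Times

**Definition 4.** For a finitely supported distribution $Q$ on $\mathcal P_n$, let
$$\zeta_Q(s)=\sum_PQ(P)P(s)^{1/3}.$$
Define
$$\kappa_n=\inf_Q\sum_s\zeta_Q(s)^3,\qquad \Gamma=\sup_n\kappa_n^{-1/(2n)}.$$

The cube root is concave, so splitting a mixture $P$ into its components cannot increase $\zeta_Q$. The infimum is therefore attained by a distribution on $\mathcal D_n$. Restarts and product distributions give $\kappa_{n+n'}\le\kappa_n\kappa_{n'}$, so the supremum defining $\Gamma$ is also a limit.

Consider the channel whose input is a state-blind policy and whose output is $\sigma^n$. For this channel, $-\log\kappa_n$ is the maximum of Gallager's function $E_0(2,Q)$ [11]. Equivalently, $\log\Gamma$ is its Rényi capacity of order $1/3$ per slot.

**Proposition 3.** Let $\chi=(1-p^{1/3})^{3/2}/(1-p)^{1/2}$. Then

a) $1<\Gamma\le\varphi$;

b) $\Gamma=\varphi$ if $p=p_0=0$, and $\Gamma\to\varphi$ as $p,p_0\to0$;

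c) $\Gamma\le1+\chi$, and $p\,\Gamma^4\le1$.

*Proof.* a) The set $\mathcal P_3$ contains the point mass at $000$ and a law that gives positive probability to $001$. Let $Q$ be uniform on these two laws. Jensen's inequality gives $\zeta_Q(s)^3\le\sum_PQ(P)P(s)$, strictly at $s=001$. So $\kappa_3<1$.

The number $f_n$ of feasible words of length $n$ satisfies $f_0=f_1=1$ and $f_n=f_{n-1}+f_{n-2}$. Hence $\varphi^{n-1}\le f_n\le\varphi^n$. Since $\sum_s\zeta_Q(s)\ge1$, Hölder's inequality gives $\kappa_n\ge f_n^{-2}\ge\varphi^{-2n}$.

b) For a feasible word $s$ of length $n-1$, consider the following policy. It idles in slot $0$, attempts the downlink at the ones of $0s$, and attempts the uplink in the other slots. It idles whenever the prescribed action is unavailable. This policy produces $0s$ with probability at least $((1-p)(1-p_0))^n$.

Let $Q$ be uniform over these policies. Then $\sum_s\zeta_Q(s)^3$ equals $f_{n-1}^{-2}$ when $p=p_0=0$, and tends to this value as $p,p_0\to0$. Since $n$ is arbitrary, the claim follows from a).

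c) Let $R$ be the i.i.d. law on words with $R(1)=\chi/(1+\chi)$. Under any $P\in\mathcal P_n$, the conditional probability of a delivery given the earlier pattern is some $q\in[0,1-p]$. The function $(1-q)^{1/3}+q^{1/3}\chi^{2/3}$ is concave and equals $1$ at both ends of this interval, so it is at least $1$ throughout. Summing over one symbol at a time, starting with the last, gives
$$\sum_sP(s)^{1/3}R(s)^{2/3}\ge(1+\chi)^{-2n/3}.$$
Average over $Q$ and apply Hölder's inequality to obtain $\kappa_n\ge(1+\chi)^{-2n}$.

The last claim is trivial for $p=0$. For $p>0$, put $k=p^{-1/6}$. Then
$$\chi=\frac{1-p^{1/3}}{\sqrt{1+p^{1/3}+p^{2/3}}}\le\frac{k-k^{-1}}{\sqrt3}\le\frac{2(k-1)}{\sqrt3}\le k^{3/2}-1 .$$
Thus $\Gamma\le p^{-1/4}$. ∎

### C. Embedding a Decoder in the Plant

We now build a loop that parses its delivery pattern into codewords and applies a prescribed $2\times2$ matrix for each codeword. Encoding a family of matrices in a single larger pair is a familiar device [13]. Here the pair must also come from a two-step loop.

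Let $\mathcal C$ be a finite complete prefix code, meaning that every infinite binary sequence begins with exactly one of its words. Assume that the one-letter word $0$ belongs to $\mathcal C$. Let $\mathcal T$ be the set of proper prefixes of codewords, including the empty word $\emptyset$. Assign a matrix $N_\omega\in\mathbb R^{2\times2}$ to each $\omega\in\mathcal C$. Every word has a unique parsing $s=\omega_1\cdots\omega_js'$ with $s'\in\mathcal T$, and we put $N(s)=N_{\omega_j}\cdots N_{\omega_1}$.

**Proposition 4.** There is a loop $(A,G,K)$ of dimension $6|\mathcal T|$ such that $(aA,G,aK)$ is a two-step loop for every $a>0$, and the following hold for all $\gamma,r>0$.

a) If $\|N(s)\|\ge\gamma^{|s|}$ for all words $s$, then $\rho_{\rm bl}\ge\gamma$.

b) Suppose there is a constant $C$ such that, for each $q\in\mathbb R^2$, some state-blind policy depending on $q$ satisfies $\mathbb E|N(\sigma^t)q|^2\le Cr^{2t}|q|^2$ for all $t$. Then $\rho_{\rm aw}\le r$.

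*Proof.* On $\mathbb R^{\mathcal T}\otimes\mathbb R^2$ define, for $i\in\{0,1\}$,
$$W_i(e_s\otimes q)=\begin{cases}e_{si}\otimes q,& si\in\mathcal T,\\ e_\emptyset\otimes N_{si}q,& si\in\mathcal C.\end{cases}$$
Define the products $W_s$ in the same way as $M_s$. With $s$ parsed as above, $W_s(e_\emptyset\otimes q)=e_{s'}\otimes N(s)q$. Let $H$ be the largest codeword length. Since $0\in\mathcal C$, the map $W_0^H$ sends the whole space into $e_\emptyset\otimes\mathbb R^2$.

Set
$$A=\begin{pmatrix}W_0&-W_0W_1&W_0W_1\\ I&0&0\\ I&0&0\end{pmatrix},\qquad G=\begin{pmatrix}I&0\\0&I\\0&0\end{pmatrix},\qquad K=-G^\top A .$$
Then $M_1(x_1,x_2,x_3)=(0,0,x_1)$, so $M_1^2=0$.

Over an ideal network, $K$ reduces the first two blocks of the next state to pure noise, which minimizes their second moments. The third block is the previous first block plus noise. Thus $K$ minimizes $\mathbb E|x(t)|^2$ for every $t$. The same reasoning applies to $(aA,G,aK)$.

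Let $\Pi x=x_1+W_1(x_3-x_2)$. Direct calculation gives $\Pi A=W_0\Pi$ and $\Pi M_1A=W_1W_0\Pi$. A feasible word is a concatenation of the words $0$ and $01$, so
$$\Pi M_s=W_s\Pi\quad\text{for all feasible }s. \tag{2}$$
Since $\Pi(x_1,0,0)=x_1$, we get $\|N(s)\|\le\|W_s\|\le\|\Pi\|\|M_s\|$ for feasible $s$. This proves a).

For b), consider the noiseless trajectory $x(t)=M_{\sigma^t}x$. For $t\ge1$, its first block is either $\Pi x(t)$ or zero. Each of its other blocks is either the first block of $x(t-1)$ or zero. Therefore
$$|x(t)|^2\le|\Pi x(t)|^2+2|\Pi x(t-1)|^2,\qquad t\ge2. \tag{3}$$
Idle for $H$ slots. By (2), $\Pi x(H)=e_\emptyset\otimes q$ for some $q$ with $|q|\le\|W_0^H\Pi\||x|$. Now restart with the policy for $q$. Equations (2) and (3) give $\alpha_t\le C'r^{2t}$. ∎

We use two kinds of matrices, in the manner of a zooming quantizer [14]. For an interval $\mathsf I=[g-h,g+h)\subseteq[-1,1)$ with $h>0$, and for $0<\delta<1\le\Lambda$, put
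$$N_{\mathsf I}=\begin{pmatrix}1&-g\\0&h\end{pmatrix},\qquad Z=\begin{pmatrix}\delta&0\\0&\Lambda\end{pmatrix}.$$
The identity matrix is $N_{[-1,1)}$. Call $q=(z,c)$ *captured* if $c\ne0$ and $z/c\in[-1,1)$. Define
$$\Phi(q)=\begin{cases}c^2,&q\text{ captured},\\ (\Lambda/\delta)^2z^2,&\text{otherwise}.\end{cases}$$
The next lemma shows that these matrices can shrink any known vector quickly, although their products cannot shrink quickly in norm.

**Lemma 1.** Suppose that each $N_\omega$ equals $Z$ or some $N_{\mathsf I}$.

a) Fix the intervals, $\delta$, and $\varepsilon\in(0,1)$. If $\Lambda$ is large enough, then $\|N(s)\|\ge(1-\varepsilon)^{|s|}$ for all $s$.

b) We have $|q|^2/2\le\Phi(q)\le(\Lambda/\delta)^2|q|^2$. If $z/c\in\mathsf I$, then $\Phi(N_{\mathsf I}q)=h^2\Phi(q)$. If $q$ is not captured, then $\Phi(Zq)\le\delta^2\Phi(q)$.

*Proof.* a) Choose $\eta\in(0,1)$ so that $h^\eta\ge1-\varepsilon$ for each of the finitely many half-lengths $h$. Take $\Lambda$ with $\delta^{1-\eta}\Lambda^\eta\ge1$. On upper triangular matrices with positive diagonal, the quantity $N_{11}^{1-\eta}N_{22}^\eta$ is multiplicative and at most $\|N\|$. It is at least $1-\varepsilon$ for each factor of $N(s)$, and there are at most $|s|$ factors.

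b) We have $|z|\le|c|$ if $q$ is captured, and $|c|\le|z|$ otherwise. This gives the first claim. If $z/c\in\mathsf I$, then $N_{\mathsf I}q=(z-gc,hc)$ is captured, which gives the second. Finally, $\Phi(Zq)$ equals $\Lambda^2c^2$ or $\Lambda^2z^2$. When $q$ is not captured, both are at most $\Lambda^2z^2=\delta^2\Phi(q)$. ∎

**Example.** Let $p=p_0=0$ and $\mathcal C=\{0,100,1010,1011,11\}$, so that $d=24$. Let $\gamma=1.4655\ldots$ solve $\gamma^{-1}+\gamma^{-3}=1$. Split $[-1,1)$ into two intervals of half-lengths $\gamma^{-1}$ and $\gamma^{-3}$, and assign their matrices to $0$ and $100$ respectively. Assign $Z$ with $\delta=\gamma^{-4}$ to $1010$, and the identity to the other two words.

After two initial slots, the scheduler can produce any concatenation of $0$, $100$ and $1010$. By Lemma 1b), it can always choose the next codeword $\omega$ so that $\Phi$ is multiplied by at most $\gamma^{-2|\omega|}$. Proposition 4 and Lemma 1a) then give $\rho_{\rm bl}>1.46\,\rho_{\rm aw}$ for large $\Lambda$.

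## IV. Main Results

We first bound the ratio of the two rates, and then show that the bound is sharp. A plant gives different weights $\|M_s\|^2$ to different patterns. The next lemma shows that no choice of weights favors the state-aware scheduler more than equal weights do.

**Lemma 2.** Let $\lambda:\{0,1\}^n\to[0,\infty)$ and $\lambda^\star=\min_{P\in\mathcal P_n}\sum_sP(s)\lambda(s)$. For every distribution $Q$ on $\mathcal D_n$,
$$\sum_s\lambda(s)\zeta_Q(s)^3\ge\lambda^\star\kappa_n .$$

*Proof.* By continuity we may assume $\lambda>0$. For each $P\in\mathcal D_n$ we will construct $\tilde P\in\mathcal P_n$ with
$$\lambda(s)P(s)\ge\lambda^\star\tilde P(s)\quad\text{for all }s. \tag{4}$$
The lemma follows by taking cube roots in (4), averaging over $Q$, cubing, and summing over $s$.

*Step 1: Value functions.* Let $V(s,y,b)$ be the smallest expected value of $\lambda(\sigma^n)$ over state-blind continuations, given the pattern $s$ so far and the current $(y,b)$. Then $V(\emptyset,0,0)=\lambda^\star$, and $V(s,y,b)=\lambda(s)$ when $|s|=n$. By imitation, $V$ is non-increasing in $y$ and $b$.

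Divide each slot into a transmission stage followed by a harvest stage. Between the two stages the value is
$$\bar V(s,y,b)=\sum_\ell p_\ell V(s,y,\min\{b+\ell,B\}),$$
which is also non-increasing in $y$ and $b$.

*Step 2: Change of measure.* Run a deterministic policy whose law is $P$. At a given stage, let $V_-$ be the current value. Let outcome $o$ have probability $\mu(o)$ and lead to the value $V_+(o)$. We choose new probabilities $\tilde\mu$ satisfying
$$\tilde\mu(o)V_-\le\mu(o)V_+(o). \tag{5}$$

Case i): The policy idles. There is one outcome, and $V_-\le V_+$ by optimality.

Case ii): The policy transmits. Let $V_f$ and $V_g$ be the values after failure and success. Optimality gives $V_-\le pV_f+(1-p)V_g$. If $V_g\le V_f$, change the success probability to
$$\frac{(1-p)V_g}{pV_f+(1-p)V_g}\le1-p .$$
Then (5) holds for both outcomes.

If $V_g>V_f$, monotonicity in $y$ shows that the transmission is a downlink. A failed downlink has the same effect as idling, so $V_-\le V_f<V_g$. In this situation (5) holds with unchanged probabilities.

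Case iii): The stage is a harvest. Put $\tilde\mu(\ell)=p_\ell V_+(\ell)/V_-$. These numbers sum to one and satisfy (5) with equality. Since $V_+(\ell)$ is non-increasing in $\ell$, the new harvest law is stochastically smaller than $(p_\ell)$.

Let $\tilde P$ be the law of the pattern under the new probabilities. When (5) is multiplied along a history, the intermediate values cancel. Summing over the histories with pattern $s$ gives (4).

*Step 3: Simulation.* It remains to produce $\tilde P$ on the real network. The scheduler runs the deterministic policy on a private history. When that policy requests a transmission whose new success probability is $\tilde q\le1-p$, the scheduler transmits with probability $\tilde q/(1-p)$. Otherwise it idles and records a failure.

On receiving a harvest $\ell$, it records a harvest $\tilde\ell\le\ell$ with the new law. This is possible by stochastic domination. The private and real values of $y$ agree, and the private battery never exceeds the real one. Hence all requested actions are available, and the private and real patterns coincide. This state-blind policy has law $\tilde P$. ∎

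**Theorem 1.** For every network, every loop of dimension $d$, and every $n\ge1$,
$$\kappa_n\theta_n\le4d\,k_n^2\,\alpha_n,\qquad k_n=1+\lfloor2n\log_2(1/p_*)\rfloor,$$
where $p_*$ is the smallest positive number among $p,1-p,p_0,\dots,p_L$. Consequently,
$$\rho_{\rm bl}\le\Gamma\rho_{\rm aw}.$$

*Proof.* The argument is a weighted form of the covering argument in [6], [7]. Let $X\sim\mathcal N(0,I_d)$. Let $P_X\in\mathcal D_n$ minimize $\sum_sP(s)|M_sX|^2$, with ties broken in a fixed order, and let $Q$ be the law of $P_X$. Then
$$\sum_s\mathbb E\big[P_X(s)|M_sX|^2\big]\le d\,\alpha_n. \tag{6}$$

A standard normal variable $Y$ satisfies $\mathbb P(|Y|\le t)\le t\sqrt{2/\pi}$. For any event $S$ of probability $\nu$, it follows that
$$\mathbb E[Y^2\mathbb 1_S]\ge\int_0^\nu\frac\pi2u^2\,du\ge\frac{\nu^3}2 .$$
Projecting $X$ on a leading right singular vector of $M_s$ gives
$$\mathbb E\big[|M_sX|^2\mathbb 1_S\big]\ge\tfrac12\|M_s\|^2\nu^3. \tag{7}$$

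Fix $s$. Each slot has at most two random stages, so every nonzero value of $P_X(s)$ is at least $p_*^{2n}>2^{-k_n}$. For $0\le j<k_n$, let $\nu_j$ be the probability that $2^{-j-1}<P_X(s)\le2^{-j}$. Hölder's inequality gives
$$\zeta_Q(s)^3\le\Big(\sum_j2^{-j/3}\nu_j\Big)^3\le k_n^2\sum_j2^{-j}\nu_j^3 .$$
Applying (7) to each of these events, we obtain
$$\|M_s\|^2\zeta_Q(s)^3\le4k_n^2\,\mathbb E\big[P_X(s)|M_sX|^2\big].$$
Now sum over $s$. By Lemma 2 with $\lambda(s)=\|M_s\|^2$, the left side is at least $\theta_n\kappa_n$. By (6), the right side is at most $4dk_n^2\alpha_n$. Taking $2n$-th roots and letting $n\to\infty$ completes the proof. ∎

**Theorem 2.** Fix any network, any $r\in(1/\Gamma,1)$, and any $\varepsilon\in(0,1)$. There is a two-step loop with
$$\rho_{\rm aw}\le r\qquad\text{and}\qquad\rho_{\rm bl}\ge1-\varepsilon .$$
Hence $\Gamma$ is the smallest constant for which $\rho_{\rm bl}\le\Gamma\rho_{\rm aw}$ holds in all dimensions, even among two-step loops.

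*Proof.* The scheduler will describe the ratio $z/c$ through the delivery times, and the plant will decode the description. We use Lemmas 3 and 4 of the Appendix.

Choose $r_1\in(1/\Gamma,r)$ and $n$ with $\kappa:=\kappa_n<r_1^{2n}$. Let $k$ and $C_1$ be the constants of Lemmas 3 and 4. The integers $m$ and $H$, and the number $\Lambda$, will be chosen in this order. Put $D=\lceil\log_2(km+1)\rceil$ and $\delta=\kappa^{m/2}$.

*Step 1: The plant.* A *frame* is a word
$$1\ s\ 0^{i_1}1\ \cdots\ 0^{i_D}1,\qquad s\in\{0,1\}^{mn},\quad i_1,\dots,i_D\ge0 .$$
Its *label* is the integer whose binary digits are the parities of $i_1,\dots,i_D$. No frame is a proper prefix of another. Let $\mathcal C$ consist of:

- the word $0$;
- all frames of length at most $H$;
- all words of length $H$ that begin with $1$ and have no frame as a prefix.

This is a finite complete prefix code.

Let $\mathcal I(s)$ be the partition given by Lemma 3. To a frame with label $j\in\{1,\dots,|\mathcal I(s)|\}$, assign $N_{\mathsf I}$, where $\mathsf I$ is the $j$-th interval of $\mathcal I(s)$. To a frame with label $0$, assign $Z$. Assign the identity to all other codewords. Proposition 4 now provides a two-step loop.

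*Step 2: The policy.* Given $q_0\in\mathbb R^2$, the scheduler tracks $q=(z,c)=N(\sigma^t)q_0$ and works in rounds. A round has three parts.

1. Deliver one packet using Lemma 4. The zeros before the delivery leave $q$ unchanged, and the delivery opens a frame.
2. If $q$ is captured, run the policy of Lemma 3 for $\xi=z/c$. Otherwise idle for $mn$ slots. Call the resulting word $s$.
3. Send a label by using Lemma 4 a total of $D$ times. If $q$ is captured, the label is the index of the interval of $\mathcal I(s)$ that contains $\xi$. Otherwise it is $0$.

Every use of either lemma begins with a restart. If the open codeword reaches length $H$ without becoming a frame, the round is cut off and $q$ is unchanged.

*Step 3: Contraction in one round.* Let $T$ be the length the round would have without the cutoff. Let $T'\le T$ be its actual length, and let $q'$ be the vector at its end. If $q$ is captured, let $h$ be the half-length of the interval of $\mathcal I(s)$ containing $\xi$. Otherwise let $h=\delta$. In both cases $\mathbb Eh^2\le\kappa^m$.

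Given $s$, the durations of the $D+1$ uses of Lemma 4 are independent. Since $r_1<r<1$,
$$\mathbb E\big[r^{-2T}h^2\big]\le C_1^{D+1}(\kappa r^{-2n})^m,\qquad \mathbb E\,r_1^{-2T}\le C_2:=C_1^{D+1}r_1^{-2mn}.$$
If the round is not cut off, Lemma 1b) gives $\Phi(q')\le h^2\Phi(q)$. If it is cut off, then $T>H$ and $q'=q$. Therefore
$$\mathbb E\big[r^{-2T'}\Phi(q')\big]\le\Big(C_1^{D+1}(\kappa r^{-2n})^m+C_2(r_1/r)^{2H}\Big)\Phi(q). \tag{8}$$

The factor $C_1^{D+1}$ grows polynomially in $m$, while $\kappa r^{-2n}<1$. Choose $m$ so that the first term in parentheses is at most $1/4$. Then choose $H$ so that the second is at most $1/4$. Neither choice depends on $q$ or $\Lambda$.

*Step 4: The two rates.* Let $t_j$ be the time at which round $j$ ends, with $t_0=0$, and let $q_j$ be the vector at that time. Iterating (8) gives $\mathbb E[r^{-2t_j}\Phi(q_j)]\le2^{-j}\Phi(q_0)$. For $t_j\le t<t_{j+1}$ we have $N(\sigma^t)q_0=q_j$. Hence, for every $t$,
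$$r^{-2t}\,\mathbb E|N(\sigma^t)q_0|^2\le2\sum_{j\ge0}\mathbb E\big[r^{-2t_{j+1}}\Phi(q_j)\big]\le4C_2(\Lambda/\delta)^2|q_0|^2 .$$
By Proposition 4b), $\rho_{\rm aw}\le r$ for every $\Lambda\ge1$. Finally, choose $\Lambda$ as in Lemma 1a). Proposition 4a) gives $\rho_{\rm bl}\ge1-\varepsilon$. ∎

We now transfer both theorems to the discounted cost of the noisy system.

**Corollary 1.** Fix a network and $\beta,\beta'\in(0,1)$.

a) Suppose $\beta'<\beta/\Gamma^2$. Every loop that is $\beta$-stabilized by a state-aware policy is $\beta'$-stabilized by a state-blind policy.

b) Suppose $\beta'>\beta/\Gamma^2$, which includes the case $\beta'=\beta$. There is a two-step loop that some state-aware policy $\beta$-stabilizes and no norm-threshold policy $\beta'$-stabilizes. For this loop and $x(0)\sim\mathcal N(0,I)$, every state-blind policy has infinite $\beta'$-discounted cost.

*Proof.* a) Proposition 1a) gives $\beta\rho_{\rm aw}^2\le1$. Theorem 1 then gives $\beta'\rho_{\rm bl}^2<1$, and Proposition 1b) applies.

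b) Choose $r$ and $\varepsilon$ in Theorem 2 with $\beta r^2<\beta'(1-\varepsilon)^2$. Choose $a>0$ with
$$\beta a^2r^2<1<\beta'a^2(1-\varepsilon)^2 .$$
Replacing $(A,K)$ by $(aA,aK)$ multiplies both rates by $a$, and the result is a two-step loop by Proposition 4. Proposition 1 gives the claims about stabilization.

Under a state-blind policy, $\sigma^n$ and $x(n)-M_{\sigma^n}x(0)$ are jointly independent of $x(0)$. Therefore
$$\mathbb E|x(n)|^2\ge\mathbb E|M_{\sigma^n}x(0)|^2\ge\theta_n\ge\rho_{\rm bl}^{2n}.$$
Since $\beta'\rho_{\rm bl}^2>1$, the cost diverges. ∎

## V. Conclusion

For scalar plants and one-step deadbeat gains, observing the state does not improve the growth rate that governs stabilization. For vector plants with a fixed gain, it improves this rate by a factor of at most $\Gamma\le\varphi$. This bound is sharp for every network in our model, already among two-step loops. In particular, a scheduler that uses the state only through thresholds on its norm can fail to stabilize a vector plant that a state-aware scheduler stabilizes.

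Several questions remain open. We have not found the best constant for a fixed dimension or for single-input plants. As in [1] and [3], the gain is not redesigned for the network, and joint design of the gain and the scheduler is a different problem. Finally, for general networks we know $\Gamma$ only as a limit, together with the bounds of Proposition 3.

## Appendix: Preliminary Lemmas

Fix $n$. Let $Q$ attain $\kappa_n$, with positive weights $Q_1,\dots,Q_k$ on $P_1,\dots,P_k\in\mathcal D_n$, and write $\zeta=\zeta_Q$. At the minimum, the partial derivatives of $\sum_s\zeta(s)^3$ with respect to $Q_1,\dots,Q_k$ are equal. Their $Q$-average is $3\kappa_n$, so
$$\sum_sP_i(s)^{1/3}\zeta(s)^2=\kappa_n,\qquad i=1,\dots,k. \tag{9}$$
This is Gallager's optimality condition [11].

The first lemma uses Horstein's scheme [15] with a tilted posterior, in the spirit of [16]. The idea that such a posterior has few constant pieces, so that the correct piece is cheap to name, appears in [17].

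**Lemma 3.** For every $m\ge1$ there are partitions $\mathcal I(s)$, $s\in\{0,1\}^{mn}$, of $[-1,1)$ into at most $km$ half-open intervals, with the following property. For each $\xi\in[-1,1)$, some state-blind policy satisfies $\mathbb Eh^2\le\kappa_n^m$, where $h$ is the half-length of the interval of $\mathcal I(\sigma^{mn})$ containing $\xi$.

*Proof.* Divide $s$ into blocks $s^{(1)},\dots,s^{(m)}$ of length $n$. We define nonnegative step functions $\psi_j$ on $[-1,1)$, with masses $\mu_j=\frac12\int\psi_j$, starting from $\psi_0\equiv1$.

Given $\psi_{j-1}$, split $[-1,1)$ into $k$ consecutive half-open intervals whose masses are $Q_1\mu_{j-1},\dots,Q_k\mu_{j-1}$. If $\mu_{j-1}=0$, use intervals of equal length. Let $i_j(\xi)$ be the index of the interval containing $\xi$, and put
$$\psi_j(\xi)=\psi_{j-1}(\xi)\,P_{i_j(\xi)}(s^{(j)})^{1/3}.$$
Then $\mu_j=\mu_{j-1}\zeta(s^{(j)})$. Let $\mathcal I(s)$ be the common refinement of the $m$ partitions. It has at most $km$ intervals, and $\psi_m$ is constant on each of them. In particular, $h\,\psi_m(\xi)\le\mu_m$.

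The index $i_j(\xi)$ depends only on $\xi$ and the earlier blocks. The scheduler can therefore restart in block $j$ with a policy whose law is $P_{i_j(\xi)}$. It produces $s$ with probability $\psi_m(\xi)^3$. Hence
$$\mathbb Eh^2\le\sum_s\psi_m(\xi)\mu_m^2=\sum_s\prod_{j=1}^mP_{i_j(\xi)}(s^{(j)})^{1/3}\zeta(s^{(j)})^2=\kappa_n^m .$$
The last equality follows from (9) by summing over the blocks in reverse order. ∎

The second lemma sends one bit without error, in a random time with a sufficiently light tail.

**Lemma 4.** Let $r_1\in(0,1)$ satisfy $\kappa_n<r_1^{2n}$. There is a constant $C_1\ge1$ with the following property. For either prescribed parity, some state-blind policy almost surely produces a pattern beginning with $0^{T-1}1$, where $T-1$ has that parity and $\mathbb E\,r_1^{-2T}\le C_1$.

*Proof.* Since $\min_iP_i(0^n)\le\zeta(0^n)^3\le\kappa_n$, some policy makes no delivery in $n$ slots with probability at most $\kappa_n$. A delivery requires an earlier successful uplink. So this policy also has no successful uplink in $n$ slots with probability at most $\kappa_n$.

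Run this policy repeatedly with restarts, and stop at the first successful uplink. No delivery has occurred by then. The number $T_u$ of slots used satisfies
$$\mathbb E\,r_1^{-2T_u}\le\sum_{j\ge1}\kappa_n^{j-1}r_1^{-2jn}<\infty .$$

Next, attempt the downlink in the slots of the prescribed parity and idle in the others. The number $Y$ of attempts is geometric with success probability $1-p$ and is independent of $T_u$. Moreover, $T\le T_u+2Y$.

The hypothesis implies $r_1>1/\Gamma$, so Proposition 3c) gives $p<r_1^4$. Thus $\mathbb E\,r_1^{-4Y}<\infty$, and we may take $C_1=\mathbb E\,r_1^{-2T_u}\cdot\mathbb E\,r_1^{-4Y}$. ∎

## References

[1] M. Dutta and R. Singh, "Optimal scheduling of uplink-downlink networked control systems with energy harvesting sensor," arXiv:2403.14189, 2024.

[2] O. C. Imer and T. Başar, "To measure or to control: Optimal control with scheduled measurements and controls," in *Proc. American Control Conference*, 2006.

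[3] K. Huang, W. Liu, Y. Li, B. Vucetic, and A. Savkin, "Optimal downlink-uplink scheduling of wireless networked control for Industrial IoT," *IEEE Internet Things J.*, 2020; arXiv:1907.07841.

[4] D. P. Stanford and J. M. Urbano, "Some convergence properties of matrix sets," *SIAM J. Matrix Anal. Appl.*, 1994.

[5] R. M. Jungers and P. Mason, "On feedback stabilization of linear switched systems via switching signal control," *SIAM J. Control Optim.*, vol. 55, no. 2, pp. 1179–1198, 2017.

[6] C. P. Dettmann, R. M. Jungers, and P. Mason, "Lower bounds and dense discontinuity phenomena for the stabilizability radius of linear switched systems," arXiv:2002.10369, 2020.

[7] C. P. Dettmann and C. Zhang, "Stabilizability and lower spectral radius for linear switched systems with singular matrices," arXiv:2509.17799, 2025.

[8] V. Anantharam and S. Verdú, "Bits through queues," *IEEE Trans. Inf. Theory*, 1996.

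[9] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti, "The value of timing information in event-triggered control," *IEEE Trans. Autom. Control*, 2020.

[10] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, 2006.

[11] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inf. Theory*, 1965.

[12] N. Merhav, "Exponential error bounds on parameter modulation-estimation for discrete memoryless channels," *IEEE Trans. Inf. Theory*, 2014.

[13] V. D. Blondel and J. N. Tsitsiklis, "When is a pair of matrices mortal?" *Inf. Process. Lett.*, 1997.

[14] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, 2000.

[15] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inf. Theory*, 1963.

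[16] K. Sh. Zigangirov, "Upper bounds for the error probability for channels with feedback," *Probl. Inf. Transm.*, 1970.

[17] O. Shayevitz and M. Feder, "Achieving the empirical capacity using feedback: Memoryless additive models," *IEEE Trans. Inf. Theory*, 2009.
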